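# Task Offloading with Nearly Equal Firm Deadlines: The Long-Horizon Optimal Decision to Within One Task in Polynomial Time at Non-Critical Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station holds tasks with firm deadlines of at most $N$ slots and may offload them, at a price, whenever a mobile agent visits. Doan et al. showed that the optimal decisions at adjacent states are linked, and that the dynamic program can be confined to finitely many states. The number of these states is exponential in $N$, even when all tasks arrive with the same deadline. We strengthen both results under three conditions: the arrival and service rates differ, the horizon is at least a large multiple of $N$, and the spread $D$ of the arriving deadlines is at most a small fraction of $N$. Our results cover every state that can occur after the first $N$ slots. First, adjacency is strict: the cost ratios at which two adjacent states begin to offload differ by at least an explicit factor. Second, for fixed rates and costs, a deterministic algorithm finds the optimal decision to within one task in $(2^DN)^{O(1)}$ operations, which is polynomial when $D=O(\log N)$. It finds the exact decision unless the cost ratio is very close to one of at most $N$ critical values.

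***Index terms***: Task offloading, firm deadlines, dynamic programming, optimal stopping, index policy.

## I. Introduction

An edge server with intermittent access to remote computing must decide how much work to send away while it can. A task that is kept may be processed for free, or it may expire before the next opportunity to offload. The right choice depends on all the deadlines in the buffer, so dynamic programming (DP) quickly becomes impractical as deadlines grow.

### A. Related Works

*1) Structure of optimal policies.* We study the model of Doan, Araujo, Kranakis, Lambadaris, Viniotis and Shin [1], introduced in [2]. Their main theorem concerns a state $s^{(a)}$ obtained from $s$ by adding a most imminent task. It says that the optimal numbers of offloaded tasks satisfy
$$L^*(s)=\max\{L^*(s^{(a)})-1,\,0\}.$$
Each chain of adjacent states therefore has a threshold. To locate it, [1] solves the DP on a finite set of *lean states*. Even with one common deadline $N$, this involves at least $2^{N-1}$ states.

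Index and threshold policies for other deadline models appear in [3], [4]. Discrete convexity gives monotone policies for the related problem of disposing of perishable stock [5], [6].

*2) Approximation in cost.* There are constant-factor guarantees for perishable inventory [7], and polynomial-time methods for optimal stopping at fixed accuracy [8]. Such guarantees concern the cost and need not locate the optimal decision. In the present model, decisions that differ by $N/4$ tasks can have exponentially close costs (Remark 1).

### B. Motivation, Novelty, and Main Contributions

Tasks from one application often have the same deadline, or nearly so. We ask whether long deadlines alone force an exponential computation. Let $D$ be the difference between the longest and shortest arriving deadlines.

Suppose that the arrival and service rates differ, the horizon is at least a large multiple of $N$, and $D$ is at most a small fraction of $N$. For all states that can occur after the first $N$ slots, we prove the following.

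- Each state has an *offloading index*, independent of the costs and the horizon. Except near a tie, comparing it with the cost ratio tells whether to offload (Proposition 1).
- The indices of adjacent states differ by at least an explicit factor (Theorem 1). If $s^{(a)}$ is non-offloading, [1] concludes that $s$ is non-offloading at the same costs and horizon. We show that it remains so at a larger penalty and at every long horizon.
- The optimal decision can be found to within one task, and exactly except near a tie, at a cost exponential only in $D$ (Theorem 2).

We obtain no improvement when $D$ is comparable to $N$, as for the uniform deadlines in the experiments of [1]. The degree of our polynomial depends on the rates and grows near critical load.

Several tools are classical. The passage from a marginal cost to a stopping problem follows [9] and is akin to single-unit decomposition [10]. Stopping at random opportunities was studied in [11]. Our index has the ratio form of the generalized Gittins index [12], and the change of measure is the usual one for random walks [13]. The new step is Proposition 2. It shows that the risk caused by late arrivals is a small fraction of a risk already incurred earlier, however small both risks are.

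### C. Organization and Notation

Sections II and III give the model and its DP. Section IV introduces the index and approximates it. Section V states the strict adjacency theorem, and Section VI the algorithm. Section VII works out an example and Section VIII concludes. The proofs are in the Appendix.

The letter $C$ denotes a fixed, sufficiently large constant. It, and the constants in $O(\cdot)$, depend only on the probabilities $p_a,\lambda,\mu$ defined next. Logarithms are natural.

## II. System Model

### A. System Components

As in [1], a state is a vector $s=(n_1,\dots,n_N)$, where $n_i$ counts the tasks with remaining deadline $i$. Put $|s|=\sum_i n_i$. The *head* is the most imminent task. Removing the $L$ most imminent tasks gives $s^{-L}$, which is empty if $L\ge|s|$. A nonempty state $s^{(a)}$ is *adjacent* to $s$ if $(s^{(a)})^{-1}=s$.

Each slot consists of four events, and all random choices are independent.

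1. With probability $p_a$, an autonomous mobile agent *visits*. Any number of the most imminent tasks may then be offloaded, at cost $C_o>0$ each.
2. Each remaining task of deadline 1 expires, at cost $C_p>C_o$. All other deadlines fall by one.
3. A task of deadline $k$ arrives with probability $p_k$, and none arrives with probability $p_0$.
4. With probability $\mu$, a service occurs and removes the head, if there is one.

We normalize $C_o=1$ and write
$$q=1-p_a,\qquad \lambda=1-p_0,\qquad r=(C_p-C_o)/C_o .$$
We call $r$ the *cost ratio*. **Throughout, $0<p_a,\lambda,\mu<1$ and $\lambda\ne\mu$.**

### B. Deadline Spread and Regular States

Let $H=\min\{k\ge1:p_k>0\}$. The *spread* is $D=N-H$.

**Definition 1.** *A state is regular if*
$$\sum_{i=j}^k n_i\le \min(k+D,N)-j+1\qquad(1\le j\le k\le N).\tag{1}$$

Removing tasks preserves (1). After a shift, the sum in (1) is at most $\min(k+1+D,N)-j$, and an arrival adds to it only if $k\ge H$. Hence the dynamics preserve regularity. All initial tasks have left after $N$ slots, so from then on the state is regular under every policy.

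**Definition 2.** *A regular state is expiring if $n_1\ge1$, fresh if it has no task of deadline at most $H$, and active otherwise.*

A regular state has at most $N$ tasks, and a fresh state has at most $D$.

## III. Dynamic Programming Formulation

### A. Dynamic Programming Equation

Let $s'$ be the random successor of $s$ when nothing is offloaded. Let $J_T(s)$ be the minimum expected cost over $T$ slots, and $G_T(s)$ the same minimum with no offloading in the first slot. Then $J_0=G_0=0$ and
$$G_T(s)=C_pn_1+\mathbb E J_{T-1}(s'),\qquad J_T(s)=p_a\min_{0\le L\le|s|}\{L+G_T(s^{-L})\}+qG_T(s).\tag{2}$$
An *optimal decision* is a minimizer in (2). A state is *non-offloading* if $0$ is an optimal decision.

### B. Gain from Keeping the Head

Define
$$w_T(s)=1-G_T(s)+G_T(s^{-1}),\qquad \phi(x)=p_a\max(x,0)+qx.\tag{3}$$

**Lemma 1.** *For all $s$ and $T$,*
$$-r\le w_T(s)\le w_T(s^{-1})\le1,\qquad J_T(s)-J_T(s^{-1})=1-\phi(w_T(s)).$$

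*Proof:* See Appendix A.

This is essentially the convexity lemma of [1]. The induction there does not treat the minimization over later decisions, so we include a proof by the method of [5], [6].

Raising the decision from $\ell$ to $\ell+1$ changes the cost by $w_T(s^{-\ell})$. Thus every optimal decision exceeds $\ell$ if $w_T(s^{-\ell})<0$, and is at most $\ell$ if $w_T(s^{-\ell})>0$.

No arrival can overtake the head of an active state, so there $(s^{-1})'=(s')^{-1}$. For $T\ge1$ we obtain
$$w_T(s)=\mathbb E\,\phi(w_{T-1}(s'))\quad(s\text{ active}),\qquad w_T(s)=-r\quad(s\text{ expiring}).\tag{4}$$

## IV. Dynamic Programming Computational Load Reduction

### A. The Offloading Index

Let $s_0=s,s_1,\dots$ be the states when nothing is offloaded, and let $\zeta$ be the first time at which $s_t$ is not active. A *rule* is a stopping time $\pi\in\{1,2,\dots,\infty\}$ that stops only at visits. Informally, it says when one extra task, kept now, is finally offloaded. Put
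$$\rho=\min\Big\{1,\frac{\mu(1-\lambda)}{\lambda(1-\mu)}\Big\}.\tag{5}$$

**Definition 3.** *For a regular state $s$, the benefit and risk of a rule, and the offloading index, are*
$$\begin{aligned}
b(\pi)&=\mathbb E\big[\rho^{|s_\zeta|};\ s_\zeta\text{ fresh},\ \pi>\zeta\big],\\
e(\pi)&=\mathbb P(s_\zeta\text{ expiring},\ \pi>\zeta),\qquad\qquad \iota(s)=\sup_\pi\frac{b(\pi)}{e(\pi)}.
\end{aligned}\tag{6}$$

Fresh states have index $\infty$, and expiring states have index $0$.

**Assumption 1.** *The accuracy $\varepsilon\in(0,\frac12]$ satisfies $\varepsilon\le r\le1/\varepsilon$ and $T\ge C(N+\log\frac1\varepsilon)$. Moreover, either $D=0$ or $N\ge C(D+\log\frac1\varepsilon)$.*

**Proposition 1.** *Under Assumption 1, for every regular $s$:*

1. *if $\iota(s)\ge(1+\varepsilon)r$, then $w_T(s)>0$;*
2. *if $\iota(s)\le r/(1+\varepsilon)$, then $w_T(s)<0$.*

*Proof:* See Appendix B.

### B. A Short Recursion for the Index

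The stopping problem in (6) still has exponentially many states. We replace it by a few steps of value iteration from a suitable starting function.

Fix a regular $s$ and put $x_j=n_1+\dots+n_j$. Let $A$ and $S$ be independent Bernoulli variables with means $\lambda$ and $\mu$. For $0\le y,a\le t\le H-1$, define
$$u(t,y,a)=\begin{cases}\rho^{|s|+a-y},&y\ge x_H,\\ -r,&y<x_{t+1},\\ \mathbb E\,\phi\big(u(t+1,y+S,a+A)\big),&\text{otherwise.}\end{cases}\tag{7}$$
This recursion counts new arrivals but ignores their deadlines. The risk of a later expiry before the next visit is
$$R(s)=\mathbb E\big[q^\zeta;\ \zeta\ge H,\ s_\zeta\text{ expiring}\big].$$
Set
$$v_0(s;r)=u(0,0,0)-rR(s),\qquad v_m(s;r)=\begin{cases}\mathbb E\,\phi(v_{m-1}(s';r)),&s\text{ active},\\ v_0(s;r),&\text{otherwise.}\end{cases}\tag{8}$$

**Proposition 2.** *Let $0<\varepsilon\le\frac12$ and $M\ge C(D+\log\frac N\varepsilon)$. For every regular $s$ and every $r>0$:*

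1. *if $v_M(s;r)<0$, then $\iota(s)<r$;*
2. *if $v_M(s;r)\ge0$, then $\iota(s)\ge r/(1+\varepsilon)$.*

*Proof:* See Appendix C.

**Lemma 2.** *For regular $s$, the value $v_M(s;r)$ can be computed exactly with $(2^{M+D+1}N)^{O(1)}$ arithmetic operations and comparisons. If $M=D=0$, then $O(N^3)$ suffice.*

*Proof:* See Appendix D.

## V. Properties of the Optimal Offloading Policy

Define
$$\gamma=p_a\big(q\min(\mu,1-\mu)\big)^D,\qquad \alpha=\rho(1-\gamma)<1.\tag{9}$$
For a common deadline, $\alpha=\rho(1-p_a)$.

**Theorem 1 (strict adjacency).** *Let $\lambda\ne\mu$.*

1. *If $N\ge2D+1$ and the regular state $s^{(a)}$ is adjacent to $s$, then*
$$\iota(s^{(a)})\le\alpha\,\iota(s).$$
2. *Let $(r,T)$ and $(r',T')$ satisfy Assumption 1 with the same $\varepsilon$, and let $r'\le r\alpha^{-m}(1+\varepsilon)^{-2}$ for an integer $m\ge0$. Suppose that $L$ is optimal at a regular state $s$ for $(r,T)$. Then, for $(r',T')$, every optimal decision at $s$ is at most $L+m$, and $0$ is the only optimal decision at $s^{-(L+m)}$.*

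*Proof:* See Appendix E.

Taking $L=0$ and $m=1$ gives the strengthening of [1, Theorem 1] announced in the introduction. Part 2 also shows that, within Assumption 1, the optimal decision grows at most logarithmically in the cost ratio, at a rate independent of the state and of $N$.

## VI. Optimal Offloading Policy

At a visit, the decision is computed as follows.

**Algorithm I.** *Input:* a regular state $s$, the cost ratio $r$ and an accuracy $\varepsilon$.

1. Set $M=\lceil C(D+\log\frac N\varepsilon)\rceil$.
2. Let $L^-$ be the least $\ell$ with $v_M\big(s^{-\ell};\,r/(1+\varepsilon)\big)\ge0$.
3. Let $L^+$ be the least $\ell$ with $v_M\big(s^{-\ell};\,(1+\varepsilon)^2r\big)\ge0$.
4. Return $L^-$ and $L^+$.

Both numbers are at most $|s|$, because $v_M=1$ at the empty state.

**Theorem 2.** *Let $\lambda\ne\mu$, let Assumption 1 hold with $\varepsilon\le\gamma/4$, and let $s$ be regular. Algorithm I uses $(2^DN/\varepsilon)^{O(1)}$ operations, independently of $T$. Every optimal decision $L^*$ at $s$ satisfies*
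$$L^-\le L^*\le L^+\le L^-+1 .$$
*Moreover, $L^-=L^*=L^+$ unless $r$ is within a factor $(1+\varepsilon)^2$ of one of the numbers $\iota(s^{-\ell})$, $0\le\ell<|s|$. These exceptional values of $\log r$ have measure at most $4N\varepsilon$.*

*Proof:* See Appendix F.

Note that $\log(1/\gamma)=O(D+1)$. For fixed costs, the choice $\varepsilon=\min(\gamma/4,r,1/r)$ therefore gives the bound $(2^DN)^{O(1)}$. Whenever the two outputs agree, they certify the exact optimal decision.

For a common deadline, a polynomial of fixed degree already gives logarithmic error.

**Proposition 3.** *Under the hypotheses of Theorem 2 with $D=0$, let $L_0$ be the least $\ell$ with $v_0(s^{-\ell};r)\ge0$. Then $L_0$ can be computed in $O(N^4)$ operations, and it differs from every optimal decision by $O(\log 2N)$.*

*Proof:* See Appendix G.

**Remark 1.** Let Assumption 1 hold with $D=0$, $\lambda>\mu$ and $N$ divisible by 4. Let $s$ have one task of each deadline in $(N/2,N]$, and let $L\le N/4$. At $s^{-L}$, every rule has $b\le\rho^{N/4}$, and stopping at the first visit has $e\le q^{N/2}$. By (16) below,
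$$|w_T(s^{-L})|\le2\max(\rho^{N/4},rq^{N/2}).$$
All these decisions thus have exponentially close costs. This is why Proposition 2 must control a relative error.

## VII. Numerical Example

Take $N=H=3$, $p_a=\mu=\frac12$ and $\lambda=\frac23$, so that $\rho=\frac12$ and $\alpha=\frac14$. The active states are $(0,0,1)$, $(0,1,0)$ and $(0,1,1)$. Their values $\sup_\pi(b-re)$, denoted $x,y,z$, solve
$$x=\tfrac16+\tfrac16\phi(y)+\tfrac13\phi(x)+\tfrac13\phi(z),\qquad y=\tfrac16+\tfrac13\phi(x)-\tfrac r4,\qquad z=\tfrac16\phi(y)+\tfrac13\phi(z)-\tfrac r4 .$$
Setting each value to zero in turn gives the indices $\frac{22}9$, $\frac{10}{11}$ and $\frac2{13}$.

For fixed $r$ and all sufficiently long horizons, the optimal decision at $(0,1,1)$ is therefore $0$ if $r<\frac2{13}$, is $1$ if $\frac2{13}<r<\frac{22}9$, and is $2$ if $r>\frac{22}9$. As Theorem 1 requires, $\frac2{13}\le\frac14\cdot\frac{22}9$.

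## VIII. Conclusion and Future Research

At non-critical load, over long horizons and for small deadline spread, adjacent regular states begin to offload at geometrically separated cost ratios. These ratios can be approximated with small relative error at a cost exponential only in the spread. Together, the two facts locate the optimal decision to within one task. Critical load, the last $O(N)$ slots of the horizon, and widely spread deadlines remain open.

## Appendix

We first fix notation for a regular initial state $s$.

*Inputs.* The inputs of step $t\ge1$ are the arrival and service leading from $s_{t-1}$ to $s_t$, and the presence or absence of a visit at time $t$. They generate the filtration $\mathcal F_t$. Let $A(t)$ and $S(t)$ count the arrivals and services in steps $1,\dots,t$, including services that find no task. Put $Q_t=|s|+A(t)-S(t)$ and $\Delta=|\lambda-\mu|$.

*Due slots.* A task with deadline $d$ at time $t$ has *due slot* $t+d-1$. Let $X(j)$ count all tasks, initial or arriving, whose due slot is at most $j$, with $X(j)=0$ for $j<0$. An arrival in step $t$ is due in $[t+H-1,t+N-1]$. Hence $X(j)$ is $\mathcal F_t$-measurable for $j\le t+H-1$. We also have
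$$X(j)-X(j-k)\le k+D\qquad(k\ge0).\tag{10}$$
To see this, consider the tasks due in $[i,j]$, where $0\le i\le j$. If $j<H$, they are all initial and (1) applies. Otherwise at most $(N-i)^+$ are initial and at most $j-H+1-(i-N)^+$ are arrivals. The total is at most $j-i+1+D$.

While the state is active, the head is due before every future arrival, so tasks are served in the order of their due slots. Define
$$\sigma=\min\{t\ge0:S(t)\ge X(t+H-1)\},\qquad \tau=\min\{t\ge0:S(t)<X(t)\}.\tag{11}$$
Then $\zeta=\min(\sigma,\tau)$, and $|s_t|=Q_t$ for $t\le\zeta$. The state $s_\zeta$ is fresh if $\sigma<\tau$ and expiring if $\tau<\sigma$. Finite values of $\sigma$ and $\tau$ cannot coincide.

*Change of measure.* By (5), $\rho^{A(t)-S(t)}$ is a martingale of mean one. Let $\tilde{\mathbb P}$ have this density on $\mathcal F_t$. Under $\tilde{\mathbb P}$ all inputs remain independent, the arrival probability is $\min(\lambda,\mu)$, and the service probability is $\max(\lambda,\mu)$. Thus
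$$b(\pi)=\rho^{|s|}\,\tilde{\mathbb P}(\sigma<\tau,\ \sigma<\pi),\qquad e(\pi)=\mathbb P(\tau<\sigma,\ \tau<\pi).\tag{12}$$

*Standard facts.* Let $Z$ be the number of services in $n$ given steps minus the number of arrivals in $n$ given steps. Hoeffding's inequality [14] gives
$$\tilde{\mathbb P}(Z<\Delta n/2)\le e^{-\Delta^2n/4},\qquad \mathbb P(|Z|<\Delta n/2)\le e^{-\Delta^2n/4}.\tag{13}$$
We also use Harris's inequality in the form of [15]: two increasing events of finitely many independent, totally ordered random variables are nonnegatively correlated.

Finally, $\phi(x)$ is the expected worth of a payoff $x$ that may be exchanged for $0$ at a visit. Let a process $f_t$ and a bounded stopping time $\xi$ depend only on the arrivals and services. Backward induction shows that
$$f_t=\mathbb E[\phi(f_{t+1})\mid\mathcal F_t]\ \text{ for }t<\xi\quad\Longrightarrow\quad f_0=\max_\pi\mathbb E[f_\xi;\ \pi>\xi].\tag{14}$$
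Since $\phi$ is 1-Lipschitz, an error of at most $\eta$ in each of at most $n$ steps changes the conclusion by at most $n\eta$.

## Appendix A: Proof of Lemma 1

Represent states by points of the lattice $\mathcal X=\{x\in\mathbb Z^{N+1}:x_0\le\dots\le x_N\}$, with $n_j=x_j-x_{j-1}$. Call a function $f$ of the state *admissible* if $F(x)=f(s)+C_px_0$ is nondecreasing and submodular on $\mathcal X$. The zero function is admissible, as is any convex combination of admissible functions.

For an integer $z$, put $\tilde F(x,z)=F(x\vee z)$, where the maximum is taken in each coordinate. The map $(x,z)\mapsto x\vee z$ preserves joins, and
$$(x\vee z)\wedge(x'\vee z')\ge(x\wedge x')\vee(z\wedge z').$$
Hence $\tilde F$ is nondecreasing and submodular. For $L\ge0$ we have $\tilde F(x,x_0+L)=f(s^{-L})+C_p(x_0+L)$.

The operations in (2) act on $F$ as follows.

- A service gives $\tilde F(x,x_0+1)-C_p$.
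- An arrival translates the argument of $F$ by a fixed vector.
- A shift, together with its penalty, gives $F(x_1,\dots,x_N,x_N)$.
- Optimal offloading gives $\min_{L\ge0}\{\tilde F(x,x_0+L)-rL\}$.

All four results are nondecreasing, and the first three are clearly submodular. The last is the minimum over $z$ of a submodular function on the sublattice $\{(x,z):z\ge x_0\}$. Taking the meet and join of two minimizers shows that it is submodular too. By induction, $J_T$ and $G_T$ are admissible.

Now take $f=G_T$. We have $\tilde F(x+\mathbf 1,z)=\tilde F(x,z-1)+C_p$. Submodularity at $(x,z+1)$ and $(x+\mathbf1,z)$ therefore gives
$$\tilde F(x,z+1)+\tilde F(x,z-1)\ge2\tilde F(x,z).$$
So $w_T(s^{-L})$ is nondecreasing in $L$, and it equals $1$ for $L\ge|s|$. Monotonicity of $\tilde F$ in $z$ gives $w_T\ge-r$.

If $w_T(s)\ge0$, the minima in (2) at $s$ and $s^{-1}$ are both attained at $0$, and they differ by $1-w_T(s)$. If $w_T(s)<0$, the minimum at $s$ is attained at some $L\ge1$, and they differ by $1$. Substituting in (2) gives the formula for $J_T(s)-J_T(s^{-1})$. ∎

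## Appendix B: Proof of Proposition 1

Put $\delta=\varepsilon/4$. Expiring states are settled by (4).

**Step 1: fresh states.** We claim that, for fresh $s$ and every horizon $T_1\ge T/2$,
$$|w_{T_1}(s)-\rho^{|s|}|\le\delta\rho^{|s|}.\tag{15}$$
This is exact for the empty state. So assume that $s$ is nonempty, which forces $D\ge1$.

Under the same inputs, $(s^{-1})'$ and $(s')^{-1}$ are regular and have the same number of tasks. This number is at most $D$, and all their deadlines are at least $H$. Run an optimal policy from either state, and copy its decisions from the other for $H-1$ slots. No task expires in these slots.

For each $j$, the number of present tasks due by $j$ evolves under the same nondecreasing maps in both systems. For $j\ge N-1$ the two counts start equal. For smaller $j$ they start at most $D$ and receive at most $D$ arrivals. After $2D$ services the larger count has reached zero at some time, and from that time the counts agree.

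The two states therefore agree at time $H-1$ unless $S(H-1)<2D$. By Lemma 1, the optimal costs from two regular states differ by at most $NC_p$. Consequently the first equation of (4) also holds at nonempty fresh states, at every positive horizon, up to an error
$$\eta=N(1+r)\,\mathbb P(S(H-1)<2D).$$

Let $n=\lceil2N/\Delta\rceil<T_1$. Let $\xi$ be the minimum of $n$ and the first time at which the state is empty or expiring. By (14), $w_{T_1}(s)$ is within $n\eta$ of
$$Y=\max_\pi\mathbb E[w_{T_1-\xi}(s_\xi);\ \pi>\xi].$$
A positive payoff requires that $Q$ hits zero or that $0<Q_n\le N$. The change of measure and (13) give $Y\le\rho^{|s|}+e^{-\Delta^2n/4}$.

For a lower bound, stop at the first visit after time $m=\lfloor H/2\rfloor$. The payoff is $1$ if $Q$ hits zero by time $m$. Since $|s|\le D\le\Delta m/2$, this has probability at least $\rho^{|s|}(1-e^{-\Delta^2m/4})$. A negative payoff requires $\pi>\xi\ge H$, which has probability at most $q^{H/2}$.

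Altogether, $|w_{T_1}(s)-\rho^{|s|}|\le(1+r)e^{-cN}$ once $N/D$ is large, where $c>0$ depends only on $p_a,\lambda,\mu$. By Assumption 1 this is at most $\delta\rho^D$. This proves (15), and with it the proposition for fresh states.

**Step 2: active states.** Now put $n=\lfloor T/2\rfloor$ and $\xi=\min(\zeta,n)$. By (4) and (14),
$$w_T(s)=\max_\pi V(\pi),\qquad V(\pi)=\mathbb E[w_{T-\xi}(s_\xi);\ \pi>\xi].$$
By (13), $\mathbb P(\zeta>n)\le\mathbb P(0<Q_n\le N)\le e^{-\Delta^2n/4}$. Every rule has $e(\pi)\ge(q(1-\mu))^N$, because there may be no service and no visit until the head is due. With (15) and Assumption 1, this gives
$$|V(\pi)-b(\pi)+re(\pi)|\le\delta b(\pi)+(1+r)e^{-\Delta^2n/4}\le\delta\big(b(\pi)+re(\pi)\big).\tag{16}$$

Note that $(1+\delta)/(1-\delta)<1+\varepsilon$. If $\iota(s)\ge(1+\varepsilon)r$, some rule has $(1-\delta)b>(1+\delta)re$, and hence $V>0$. If $\iota(s)\le r/(1+\varepsilon)$, every rule has $(1+\delta)b<(1-\delta)re$, and hence $V<0$. ∎

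## Appendix C: Proof of Proposition 2

The claims are immediate unless $s$ is active. We identify $v_M$ with the value of a relaxed stopping problem, and then repair an optimal relaxed rule at small relative cost.

**Step 1: the relaxed problem.** Put $U=M+H-1$ and
$$\hat\sigma=\min\{t:S(t)\ge X(\min(t,M)+H-1)\}\le\sigma,\qquad\hat\zeta=\min(\hat\sigma,\tau)\le U.$$
If $\hat\sigma\le M$, then $\hat\sigma=\sigma$. If $M<\hat\sigma<\tau$, then $S(\hat\sigma)\ge X(U)$, so $\tau>U$. In particular, $\hat\sigma<\tau<\sigma$ implies $\tau>U$. Define
$$\begin{aligned}
\hat b(\pi)&=\rho^{|s|}\,\tilde{\mathbb P}(\hat\sigma<\tau,\ \hat\sigma<\pi),\qquad\hat e(\pi)=\mathbb P(\hat E(\pi)),\\
\hat E(\pi)&=\{\tau<\sigma,\ \tau<\pi\}\setminus\{\tau>U\text{ and there is a visit in }(M,\tau]\}.
\end{aligned}\tag{17}$$

We claim that $v_M(s;r)=\max_\pi(\hat b-r\hat e)$. For $M=0$, the part of $\hat E(\pi)$ with $\tau>U$ has probability $R(s)$ under every rule. The remaining terms form the stopping problem solved by (7). For general $M$, an exit by time $M$ pays $\rho^{|s_\zeta|}$ or $-r$ if the rule has not stopped. If there is neither an exit nor a stop by time $M$, what remains is the problem with $M=0$ started at $s_M$. The claim follows from (8) and (14).

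By (12), $\hat b\ge b$ and $\hat e\le e$. So $b-re\le v_M(s;r)$ for every rule. If $v_M(s;r)<0$, then $0<e\le1$ gives $\iota(s)\le r+v_M(s;r)<r$. This proves part 1, for every $M\ge0$.

**Step 2: a monotone optimal rule.** For $t<\hat\zeta$, let $V_t$ be the largest conditional expected payoff in the relaxed problem, given $\mathcal F_t$, over rules with $\pi>t$. Let $\pi^*$ stop at the first visit $t$ at which either

- $t<\hat\zeta$ and $V_t<0$, or
- $t\ge\tau$ and $\tau<\hat\sigma$.

Decisions after $\hat\zeta$ do not affect (17), so backward induction shows that $\pi^*$ is optimal. Put
$$W=\{\hat\sigma<\tau,\ \hat\sigma<\pi^*\}.$$
On $W$ we have $\pi^*=\infty$.

Fix the visits. Order the other inputs so that adding a service, postponing the deadline of an arrival, or deleting an arrival is an *increase*. An increase raises $S$ and $\tau$, and lowers $X$, $Q$, $\sigma$ and $\hat\sigma$, all in the weak sense.

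Compare two ordered histories of length $t$, both with $t<\hat\zeta$. Continue them with the same inputs and the same stopping decisions. For the larger history, the event $\{\hat\sigma<\tau,\ \hat\sigma<\pi\}$ is larger and $\hat E(\pi)$ is smaller. The conditional benefit is $\rho^{Q_t}$ times the conditional $\tilde{\mathbb P}$-probability of the former event. Hence $V_t$ is nondecreasing in the history.

The event $W$ says that $\hat\sigma<\tau$ and that $V_t\ge0$ at every visit $1\le t<\hat\sigma$. It is therefore increasing.

**Step 3: the repaired rule.** Put
$$n=M+\lceil2N/\Delta\rceil,\qquad k=\lfloor\Delta M/2\rfloor-2D\ge0.$$
Let $\Gamma_t$ be the event that
$$S(t')-S(t'-a)\ge A(a)+\Delta a/2\qquad\text{whenever }M<a\le t'\le t.\tag{18}$$
It is increasing and independent of the visits. By (13), $\tilde{\mathbb P}(\Gamma_n)\ge1-n^2e^{-\Delta^2M/4}$.

Let $\pi$ be the minimum of $\pi^*$ and the first visit $t$ at which $t>n$ or $\Gamma_t$ fails.

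The key comparison is the following. Let $j>U$ and $t\le j\le t+H-1$. Put $a=j-H+1\in(M,t]$ and $t_0=t-a\in[0,H-1]$. At most $D$ initial tasks are due after $H-1$, so (10) gives
$$X(j)\le X(H-1)+D+A(a)\le X(H-1-k)+k+2D+A(a).$$
On $\Gamma_t$ we have $S(t)-S(t_0)\ge A(a)+k+2D$. Therefore
$$X(j)-S(t)\le X(H-1-k)-S(t_0),\qquad\text{while}\qquad j-t=H-1-t_0.\tag{19}$$

**Step 4: the benefit.** On $W\cap\Gamma_n$ we have $\pi>n$. Also $Q_n\le0$, so $S(n)\ge X(n+H-1)$ and $\sigma\le n$.

Suppose that $\tau<\sigma$ on this event. Then $\tau>U$ by Step 1. Applying (19) with $t=j=\tau$ gives $S(H-1)<X(H-1-k)$. This forces $\tau\le H-1\le U$, a contradiction.

Thus $W\cap\Gamma_n\subseteq\{\sigma<\tau,\ \sigma<\pi\}$. Apply Harris's inequality under $\tilde{\mathbb P}$, conditionally on the visits, and then average over the visits. This yields
$$b(\pi)\ge\rho^{|s|}\,\tilde{\mathbb P}(W\cap\Gamma_n)\ge\hat b(\pi^*)\,\tilde{\mathbb P}(\Gamma_n).$$

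**Step 5: the risk.** Consider an outcome in $\{\tau<\sigma,\ \tau<\pi\}\setminus\hat E(\pi^*)$. It has $\tau>U$ and a last visit $t\in(M,\tau]$. Since $\pi$ has not stopped at $t$, we have $t\le n$ and $\pi^*>t$, and $\Gamma_t$ holds. Fix $t$ and distinguish two cases.

*Case 1: $\tau=j\le t+H-1$.* There are at most $H$ such values of $j$. Fix one, take $t_0$ as in (19), and let
$$B=\{S(H-1)<X(H-1-k),\ \text{no visit in }(t_0,H-1]\}.$$
The number $X(j)$ is known at time $t$, and $X(H-1-k)$ is deterministic. So (19) gives, on $\Gamma_t$,
$$\mathbb P\big(S(j)<X(j),\ \text{no visit in }(t,j]\ \big|\ \mathcal F_t\big)\le\mathbb P(B\mid\mathcal F_{t_0}).$$
Since $\pi^*>t$ implies $\pi^*>t_0$, the pair $(t,j)$ contributes at most $\mathbb P(B,\ \pi^*>t_0)$.

On this last event, $\tau\le H-1-k$, while $\hat\sigma$ and $\pi^*$ both exceed $H-1$. So $\hat E(\pi^*)$ occurs. By the second clause in the definition of $\pi^*$, there is also no visit in $(\tau,\tau+k]$. The visits after $\tau$ are independent of $\mathcal F_\tau$, so the contribution is at most $q^k\hat e(\pi^*)$.

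*Case 2: $\tau\ge t+H$.* Here $t<\zeta$, and the conditional probability of this case given $\mathcal F_t$ is at most $R(s_t)$. On $\Gamma_t$ we have $|s_t|\le|s|-k-2D$.

Start two new processes from $s_t$ and from $s$, with common inputs, and mark the quantities of the first by $\circ$. For $i\ge H-1$, all but at most $D$ tasks of $s$ are due by $i$. With (10), this gives
$$X^\circ(i)\le X(i)-k-D\le X(i-k).$$
Hence $\sigma^\circ\le\sigma$. Moreover, $H\le\tau^\circ<\sigma^\circ$ implies $\tau\le\tau^\circ-k<\sigma$. Therefore
$$R(s_t)\le q^k\,\mathbb E[q^\tau;\ \tau<\sigma]\le q^k\hat e(\pi^*).$$
The last inequality holds because every outcome with $\tau<\sigma$ and no visit in $[1,\tau]$ belongs to $\hat E(\pi^*)$.

Summing over $t$ and using $H+1\le n$, we get $e(\pi)\le(1+n^2q^k)\,\hat e(\pi^*)$.

**Step 6: conclusion.** If $v_M(s;r)\ge0$, then $\hat b(\pi^*)\ge r\hat e(\pi^*)$. Steps 4 and 5 give
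$$\iota(s)\ge\frac{b(\pi)}{e(\pi)}\ge r\,\frac{\tilde{\mathbb P}(\Gamma_n)}{1+n^2q^k}.\tag{20}$$
For $M\ge C(D+\log\frac N\varepsilon)$, both $n^2e^{-\Delta^2M/4}$ and $n^2q^k$ are at most $\varepsilon/4$. The right side is then at least $r/(1+\varepsilon)$. ∎

## Appendix D: Proof of Lemma 2

A state reached in (8) after $m\le M$ steps is determined by $m$, $S(m)$, and the multiset of due slots of the arrivals. This multiset has at most $m$ elements, drawn from $m+D$ values. So at most $(M+1)^22^{2M+D}$ states occur, each with at most $2(D+2)$ successors. For each state, (7) takes $O(N^3)$ operations.

To compute $R$, we reveal each arrival only when it is needed. Keep two counters with $t\le j\le t+H-1$, starting from $t=j=0$, and let $h=X(j)-S(t)$. Repeat the following moves.

- If $h=0$ and $j=t+H-1$, stop with payoff $0$.
- If $h=0$ and $j<t+H-1$, increase $j$. Then draw the arrival of step $j-H+1$, if that number is positive.
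- If $h>0$ and $j=t$, stop with payoff $\mathbf 1\{j\ge H\}$.
- If $h>0$ and $j>t$, increase $t$, draw its service, and discount by $q$.

The moves maintain $X(j-1)\le S(t)\le X(j)$. By (11), the process stops at $t=\zeta$, and its expected discounted payoff is $R$.

By (10), $h\le D+1$. At most $D$ of the drawn arrivals are due after $j$, all within the next $D$ slots. Their due slots relative to $j$, together with $h$, $j-t$ and $\min(j,N)$, form a Markov chain with $O(N^2(D+2)4^D)$ states. Among any $H$ consecutive non-stopping moves at least one is discounted. Hence $R$ is obtained from a nonsingular linear system of this size.

If $D=0$, the $O(N^2)$ states with $j<N$ form an acyclic system, and only $O(N)$ other states remain. So $O(N^3)$ operations suffice. ∎

## Appendix E: Proof of Theorem 1

**Part 1.** Rename the two states $s$ and $s^{-1}$. We may assume that $\iota(s)>0$ and that $s^{-1}$ is not fresh. Both states are then active.

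Use common inputs, and mark the quantities of $s^{-1}$ by a minus sign. Then $X^-=(X-1)^+$, so $\sigma^-\le\sigma$ and $\tau^-\ge\tau$. Given a rule $\pi$, let $\pi^-$ be the minimum of $\pi$ and the first visit after $\tau$.

If $\sigma<\tau$ and $\sigma<\pi$, then $\sigma^-<\tau^-$ and $\sigma^-<\pi^-$. By (12),
$$b^-(\pi^-)\ge b(\pi)/\rho.$$

Let $E=\{\tau<\sigma,\ \tau<\pi\}$. Let $E_1$ be the part of $E$ on which $s_\tau$ has exactly one task of deadline 1. The risk event of $\pi^-$ for $s^{-1}$ is contained in $E$. On $E_1$ we have $\tau^->\tau$, so a visit at time $\tau+1$ prevents it. Hence
$$e^-(\pi^-)\le\mathbb P(E)-p_a\mathbb P(E_1).$$

It remains to bound $\mathbb P(E_1)$ from below. Let $\nu$ be the first time at which some task has deadline at most $D+1$. Then $E\subseteq\{\nu<\sigma,\ \nu<\pi\}$. On the latter event, let $d\le D+1\le H$ be the deadline of the head of $s_\nu$, and let $g$ be the number of tasks with that deadline. We claim that $g\le d$.

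- If $\nu>0$, then $d=D+1$, because deadlines fall one at a time and arrivals have deadline at least $H\ge D+1$. So $g\le d$ by (1).
- If $\nu=0$ and $g\ge d$, then $\tau<\sigma$ surely, contrary to $\iota(s)>0$.

Suppose that the next $d-1$ steps contain no visit, and that services occur in exactly the first $g-1$ of them. New arrivals are due later than these $g$ tasks, so $E_1$ occurs. Consequently
$$\mathbb P(E_1)\ge\big(q\min(\mu,1-\mu)\big)^D\,\mathbb P(E),$$
and $e^-(\pi^-)\le(1-\gamma)e(\pi)$. It follows that $b(\pi)/e(\pi)\le\alpha\,\iota(s^{-1})$. Taking the supremum over $\pi$ proves part 1.

**Part 2.** Assumption 1 implies $N\ge2D+1$. Optimality of $L$ gives $w_T(s^{-L})\ge0$, so $\iota(s^{-L})>r/(1+\varepsilon)$ by Proposition 1. By part 1,
$$\iota(s^{-(L+m)})\ge\alpha^{-m}r/(1+\varepsilon)\ge(1+\varepsilon)r'.$$
Proposition 1, applied at $(r',T')$, gives $w_{T'}(s^{-(L+m)})>0$. Both conclusions follow from Lemma 1. ∎

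## Appendix F: Proof of Theorem 2

The algorithm evaluates $v_M$ at most $2(N+1)$ times, so Lemma 2 gives the operation count.

For $\ell<L^-$, Proposition 2 gives $\iota(s^{-\ell})<r/(1+\varepsilon)$, and Proposition 1 gives $w_T(s^{-\ell})<0$. Hence $L^*\ge L^-$. Likewise $\iota(s^{-L^+})\ge(1+\varepsilon)r$, so $w_T(s^{-L^+})>0$ and $L^*\le L^+$.

Put $\ell=L^-$. By Proposition 2, $\iota(s^{-\ell})\ge r/(1+\varepsilon)^2$. If $\iota(s^{-\ell})\ge(1+\varepsilon)^2r$, then part 1 of that proposition gives $v_M(s^{-\ell};(1+\varepsilon)^2r)\ge0$, so $L^+=L^-$.

Otherwise $\ell<|s|$, and $r$ is within a factor $(1+\varepsilon)^2$ of $\iota(s^{-\ell})$. Since $\alpha(1+\varepsilon)^4\le(1-\gamma)e^\gamma\le1$, Theorem 1 gives
$$\iota(s^{-(\ell+1)})\ge(1+\varepsilon)^2r .$$
Hence $L^+\le\ell+1$.

Each of the at most $N$ indices excludes an interval of $\log r$ of length at most $4\log(1+\varepsilon)\le4\varepsilon$. ∎

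## Appendix G: Proof of Proposition 3

The operation count follows from Lemma 2.

In Appendix C take $M=D=k=0$. Put $m=\lceil C\log2N\rceil$ and $n=m+\lceil2N/\Delta\rceil$. Redefine $\Gamma_t$ to require that no task arrives in the first $\min(t,m)$ steps, and that the inequality in (18) holds for $m<a\le t'\le t$.

This event is increasing and independent of the visits. It implies $S(t')-S(t'-a)\ge A(a)$ for all $1\le a\le t'\le t$, and $\Gamma_n$ implies $Q_n\le0$. With $k=D=0$, these are the only properties used to derive (19) and (20).

By Harris's inequality and (13), $\tilde{\mathbb P}(\Gamma_n)\ge\frac12(1-\lambda)^m$. So (20) gives
$$\iota(s^{-L_0})\ge r(2N)^{-O(1)}.$$
Step 1 of Appendix C gives $\iota(s^{-\ell})<r$ for $\ell<L_0$.

Here $\alpha\le q$ and $\alpha(1+\varepsilon)\le1$. By Theorem 1, the index of $s^{-\ell}$ is at most $r/(1+\varepsilon)$ for $\ell\le L_0-2$, and at least $(1+\varepsilon)r$ for some $\ell=L_0+O(\log2N)$. Proposition 1 now gives
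$$L_0-1\le L^*\le L_0+O(\log2N).\qquad∎$$
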